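# A Short Proof of the Regret Bound for Thompson Sampling in Multi-Play Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play combinatorial semi-bandit (MP-CSB) problem, an action is a vector of non-negative integers that says how often each base arm is pulled. Nakamura, Kuroki and Chen showed that generalized combinatorial Thompson sampling (GenCTS) has regret $O(\sum_i \kappa^2\log m\log T/\Delta_i)$ in the stochastic regime. Their proof, like the earlier ones for binary actions, relies on a recursive search through subsets of the optimal action, on waiting-time estimates, and on tail bounds for Beta and binomial distributions. We give a short, self-contained proof of the full theorem that needs none of these. One likelihood-ratio identity supplies every estimate on the posterior, and one coordinate-replacement inequality takes the place of the recursion and the waiting times. The resulting bound holds for every horizon and has explicit constants.

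## 1 Introduction

In a multi-armed bandit problem, a player has to learn which options are good while paying for each one she tries. In the combinatorial semi-bandit (CSB) problem, she chooses a feasible set of base arms in each round and sees the loss of every chosen arm. Nakamura, Kuroki and Chen [1] extended this model to integer-valued actions, so that it covers optimal transport and knapsack problems. Their main theorem on Thompson sampling [1, Theorem 3.1] gives a logarithmic regret bound for GenCTS under any Lipschitz loss.

The difficulty is that a posterior sample need not be optimistic. If it makes the optimal action look bad, the player may avoid exactly the arms whose posteriors need correcting. Existing proofs find a subset of these arms whose simultaneous correction would force all of them to be played. They then estimate, for every possible subset, how long such a correction takes.

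In this paper, we replace that argument with two short lemmas. First, we bound the expected posterior density at a wrong value by comparing it with the density at values between the wrong one and the truth (Lemma A.1). Then, we resample the coordinates of the optimal action one at a time and follow the optimal value. A large drop identifies a single arm that is played after resampling and whose discarded sample was inaccurate. These two events are independent (Lemma A.3).

Table 1 compares the arguments. The complete proof is in Appendix A. It uses no result from the bandit literature, and its only tools are the Jensen, Markov and Cauchy–Schwarz inequalities.

**Table 1.** Ingredients of the proofs. Here, $k$ is the number of arms used by the optimal action.

| Step | Proof in [1], with what it imports from [2, 3] | This paper |
|---|---|---|
| Decomposition | Five events | Two events |
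| Pessimistic rounds | Recursive choice of a subset, and waiting times for $2^k-1$ subsets | One inequality with $k$ terms |
| Inverse posterior probabilities | Separate Beta–binomial estimates | Lemma A.1 |
| Posterior deviations | Beta concentration, with a union bound over actions and signs | Lemma A.1 and Markov's inequality |
| Empirical means | Chernoff–Hoeffding inequality | Not needed |
| Summing the regret | Allocation function, checked by cases | Same idea, without cases |

## 2 Preliminaries

This section fixes the model and the scope, and then reviews earlier work.

### 2.1 Multi-Play Combinatorial Semi-Bandit (MP-CSB) Problem

There are $d$ base arms and an action set $\mathcal A\subseteq\prod_{i=1}^d\{0,\dots,n_i\}$. In round $t$, the player chooses $a(t)\in\mathcal A$ and observes the losses $L_{i,1}(t),\dots,L_{i,a_i(t)}(t)\in[0,1]$ of each arm $i$. Let $I_a=\{i:a_i\ge1\}$ and $m=\max_{a\in\mathcal A}|I_a|$.

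### 2.2 Considered Regime

We work in the stochastic regime. The losses are independent, and $L_{i,j}(t)$ has an unknown distribution $\mathcal D_i$ with mean $\ell_i\in[0,1]$. The expected loss of action $a$ is $r(a,\ell)$, for a function $r:\mathcal A\times[0,1]^d\to\mathbb R$. Fix a minimizer $a^*$ of $r(\cdot,\ell)$, and put

$$
r^*=r(a^*,\ell),\qquad \Delta_a=r(a,\ell)-r^*,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{a(t)}.
$$

We assume that some gap is positive, since otherwise $R_T=0$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps, and let

$$
\Delta_i=\min\{\Delta_a: i\in I_a,\ \Delta_a>0\},\qquad \min\emptyset=\infty .
$$

This is the gap of [1] when $a^*$ is unique, and it is never smaller than that gap.

Independence across arms is implicit in [1], whose proof invokes results of [2, 3] that assume it. It cannot be dropped. With two disjoint actions of $m$ perfectly correlated arms each, every consistent algorithm has regret $\Omega(m^2\log T/\Delta)$ [4], whereas the theorem would give $O(m\log m\log T/\Delta)$.

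Section 4 of [1] studies a second algorithm, GenLBINFV, by unrelated methods. We do not reprove those results, and the adversarial bound there needs an additional hypothesis. Indeed, take $\mathcal A=\{(2,0),(1,1),(0,2)\}$ with additive losses $L_{i,1}(t)=0$ and $L_{i,2}(t)=1$. GenLBINFV permits any sampling rule with a prescribed mean in $\operatorname{conv}\mathcal A$, including the rule that mixes the two vertices. That rule loses $1$ per round while $(1,1)$ loses $0$, so its regret is $T$.

### 2.3 Related Works

The closest work is the extended version of Wang and Chen [2], which proves the bound for binary actions and improves the factor $\log^2m$ of Perrault et al. [3]. The proof in [1] follows these two papers. Perrault [5] treats probabilistically triggered arms and also uses the recursive subset argument. Zhang and Combes [6] and Huang, Hu and Pan [7] give different analyses, but for algorithms that sample from Gaussians with inflated variance.

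Several ideas below come from earlier work.

- The separation of pessimistic rounds from the others follows [2, 3]. Summing over all possible sample counts, to recover independence across arms, is due to [3]. Ellipsoidal confidence regions appear in [8, 9].
- The final summation is a condensed form of the regret allocation in [2]. Discarding its small summands is the reverse amortization of [10].
- Lemma A.3 is a combinatorial counterpart of Lemma 1 of Agrawal and Goyal [11]. Replacing coordinates one at a time is the classical device behind the Efron–Stein inequality [12]. Independent copies of the whole sample are used for worst-case bounds in [7, 13].
- Restricting a posterior normalizer to a small set and applying Jensen's inequality is standard in posterior contraction [14], and has been used for bandits [15]. Likelihood ratios with mean at most one are familiar from one-sided sequential tests [16].

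To our knowledge, Lemmas A.1 and A.3 in the form given here, and the proof built from them, are new.

## 3 Generalized CTS Algorithm

This section recalls the assumptions and the algorithm of [1], and states the bound.

**Technical Assumptions.** There is a constant $\kappa>0$, written $\kappa_r$ in [1], such that

$$
|r(a,\mu)-r(a,\mu')|\le\kappa\sum_{i\in I_a}|\mu_i-\mu_i'|\qquad\text{for all }a\in\mathcal A,\ \mu,\mu'\in[0,1]^d. \tag{1}
$$

The player has an exact oracle, that is, a measurable map with $\mathrm{Oracle}(\mu)\in\arg\min_{a\in\mathcal A}r(a,\mu)$. The function $r$ need not be linear or monotone.

**Algorithm.** Each arm starts with the distribution $\mathrm{Beta}(1,1)$. Round $t$ has three steps.

1. Draw $\theta_i(t)$ from the current distribution of arm $i$, independently for each $i$.
2. Play $a(t)=\mathrm{Oracle}(\theta(t))$.
3. For each observed loss $L_{i,j}(t)$, draw a fresh Bernoulli bit $Y$ with that mean, and change the distribution of arm $i$ from $\mathrm{Beta}(\alpha,\beta)$ to $\mathrm{Beta}(\alpha+Y,\beta+1-Y)$.

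**Regret Analysis.** We prove the following explicit form of [1, Theorem 3.1].

**Theorem 3.1.** *Let $k=|I_{a^*}|$, $\epsilon=\min\{1,\Delta_{\min}/(8\kappa m)\}$ and $C=18/\epsilon^3$. For every $T\ge1$, GenCTS satisfies*

$$
R_T\le 16\kappa^2\bigl(2+\log(2m)\bigr)\bigl(\log T+d\log C\bigr)\sum_{i=1}^d\frac1{\Delta_i}+\bigl(1+kC^k\bigr)\Delta_{\max}.
$$

*In particular,*

$$
R_T=O\left(\sum_{i=1}^d\frac{\kappa^2\log m}{\Delta_i}\log T\right).
$$

As in [1], the $O$-notation omits terms that do not depend on $T$. When $m=1$, the factor $\log m$ is to be read as a constant.

The multiplicities $n_i$ enter the bound only through $\kappa$ and the gaps. An additive term exponential in $k$ is unavoidable for this algorithm, even with binary actions [2]. We have not optimized the numerical constants, and [2] states a smaller leading constant in the binary case.

## 4 Conclusion

We gave an elementary proof of the logarithmic regret bound for GenCTS. The form of the posterior is used only in Lemma A.1, and the optimality of the oracle only in Lemma A.3 and the first step of Appendix A.3.3. Multiple plays require no separate argument, because all we need from them is that playing an arm strictly increases its sample count.

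## Appendix A: Proof of Theorem 3.1

### A.1 Preparatory Lemma

All integrals in the variables $u$ and $v$ are restricted to $(0,1)$.

**Lemma A.1.** *Let $n\ge0$, and let $Y_1,\dots,Y_n$ be independent Bernoulli variables with mean $\ell\in[0,1]$. Let $\pi(u)\propto\prod_j u^{Y_j}(1-u)^{1-Y_j}$ be the posterior density under the uniform prior. For $u\in(0,1)$ and $0<\delta\le|u-\ell|$,*

$$
\mathbb E[\pi(u)]\le\mathbb E\left[\frac{\pi(u)}{\int_{|v-\ell|\le\delta}\pi(v)\,dv}\right]\le\frac2\delta\,e^{-3n\delta^2/4}.
$$

*Proof.* The first inequality holds because the denominator is at most $1$.

Let $K$ be the set of points $v$ between $\ell$ and $u$ with $\delta/4\le|v-\ell|\le3\delta/4$. It is an interval of length $\delta/2$. For $v\in K$, we have $(u-v)(v-\ell)\ge3\delta^2/16$ and $0<v(1-v)\le1/4$. The normalizing constant of $\pi$ cancels in a ratio, so

$$
\mathbb E\left[\frac{\pi(u)}{\pi(v)}\right]
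=\left(\ell\,\frac uv+(1-\ell)\frac{1-u}{1-v}\right)^n
=\left(1-\frac{(u-v)(v-\ell)}{v(1-v)}\right)^n
\le e^{-3n\delta^2/4}.
$$

By Jensen's inequality for $x\mapsto1/x$,

$$
\frac{\pi(u)}{\int_{|v-\ell|\le\delta}\pi(v)\,dv}\le\frac{\pi(u)}{\int_K\pi(v)\,dv}\le\frac1{|K|^2}\int_K\frac{\pi(u)}{\pi(v)}\,dv .
$$

Taking expectations proves the claim. ∎

### A.2 Notations

Draw in advance an infinite sequence of Bernoulli$(\ell_i)$ bits for each arm $i$, with all bits independent. Let a play of $a$ consume the next $a_i$ bits of arm $i$. This does not change the law of the actions: in the original game, the bits of round $t$ have this same joint law given the past and $a(t)$.

Let $\pi_{i,n}$ be the posterior density after the first $n$ bits of arm $i$, and let $N_i(t)$ be the number of its bits consumed before round $t$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on *all* the bits and on $\theta(1),\dots,\theta(t-1)$. Under $\Pr_t$, the counts $N_i(t)$ are fixed, and the $\theta_i(t)$ are independent with densities $\pi_{i,N_i(t)}$.

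Playing an arm strictly increases its count. Hence, on every sample path and for all $c_0,c_1,\ldots\ge0$,

$$
\sum_{t=1}^T\mathbf 1[i\in I_{a(t)}]\,c_{N_i(t)}\le\sum_{n\ge0}c_n. \tag{2}
$$

Define $p_{i,n}=\int_{|u-\ell_i|\le\epsilon}\pi_{i,n}(u)\,du>0$ and

$$
H_i=1+\sum_{n\ge0}\frac{1-p_{i,n}}{p_{i,n}},\qquad
G_i=1+\sum_{n\ge0}\int_{|u-\ell_i|>\epsilon}e^{(n+1)(u-\ell_i)^2/2}\,\pi_{i,n}(u)\,du .
$$

The pair $(H_i,G_i)$ depends only on the bits of arm $i$, so these pairs are independent across arms.

**Lemma A.2.** *For every arm $i$, we have $\mathbb E[H_i]\le C$ and $\mathbb E[G_i]\le C$.*

*Proof.* Since $1-p_{i,n}=\int_{|u-\ell_i|>\epsilon}\pi_{i,n}(u)\,du$, both $H_i-1$ and $G_i-1$ are integrals of non-negative series over $\{u:|u-\ell_i|>\epsilon\}$. For fixed $u$, apply Lemma A.1 with $\delta=\epsilon$ for $H_i$, and with $\delta=|u-\ell_i|$ for $G_i$. In both cases $\epsilon\le\delta\le1$, and the series has expectation at most

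$$
\frac2\delta\sum_{n\ge0}e^{(n+1)\delta^2/2-3n\delta^2/4}
=\frac2\delta\cdot\frac{e^{3\delta^2/4}}{e^{\delta^2/4}-1}
\le\frac{8e^{3/4}}{\delta^3}\le\frac{17}{\epsilon^3}\le C-1 .
$$

The domain of integration has length at most $1$. ∎

Finally, let

$$
V(\mu)=\min_{a\in\mathcal A}r(a,\mu),\qquad
X_i(t)=|\theta_i(t)-\ell_i|\,\mathbf 1\bigl[|\theta_i(t)-\ell_i|>\epsilon\bigr],\qquad
Z(t)=\sum_{i=1}^d(N_i(t)+1)X_i(t)^2 .
$$

We use two events:

- $\mathcal P(t)=\{V(\theta(t))>r^*+3\kappa m\epsilon\}$, on which the sample is pessimistic;
- $\mathcal Q(t)=\{Z(t)>2\log(C^dT)\}$, on which the sample is unusually far from $\ell$.

### A.3 Proof of Theorem 3.1

Splitting the rounds according to these events gives

$$
R_T\le\Delta_{\max}\sum_{t=1}^T\Pr[\mathcal P(t)]+\Delta_{\max}\sum_{t=1}^T\Pr[\mathcal Q(t)]+\mathbb E\sum_{t=1}^T\Delta_{a(t)}\mathbf 1[\neg\mathcal P(t)\wedge\neg\mathcal Q(t)]. \tag{3}
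$$

#### A.3.1 The First Term of (3)

**Lemma A.3.** *Let $\theta\in[0,1]^d$ be a random vector with independent coordinates, and let $p_i=\Pr[|\theta_i-\ell_i|\le\epsilon]$. Then*

$$
\Pr\bigl[V(\theta)>r^*+3\kappa m\epsilon\bigr]\prod_{j\in I_{a^*}}p_j\ \le\ \sum_{i\in I_{a^*}}(1-p_i)\Pr\bigl[i\in I_{\mathrm{Oracle}(\theta)}\bigr].
$$

*Proof.* Number the arms so that $I_{a^*}=\{1,\dots,k\}$. Let $\theta'$ be an independent copy of $\theta$, and put

$$
\theta^{(i)}=(\theta_1',\dots,\theta_i',\theta_{i+1},\dots,\theta_d),\qquad 0\le i\le k.
$$

The left-hand side is the probability that $V(\theta^{(0)})>r^*+3\kappa m\epsilon$ and $|\theta_j'-\ell_j|\le\epsilon$ for all $j\le k$. On this event, (1) gives

$$
V(\theta^{(k)})\le r(a^*,\theta^{(k)})\le r^*+\kappa m\epsilon.
$$

Since $k\le m$, some step $i$ lowers $V$ by more than $2\kappa\epsilon$. With $a=\mathrm{Oracle}(\theta^{(i)})$, a second use of (1) gives

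$$
2\kappa\epsilon<V(\theta^{(i-1)})-V(\theta^{(i)})\le r(a,\theta^{(i-1)})-r(a,\theta^{(i)})\le\kappa\,|\theta_i-\theta_i'|\,\mathbf 1[i\in I_a].
$$

Therefore $|\theta_i-\ell_i|>\epsilon$ and $i\in I_{\mathrm{Oracle}(\theta^{(i)})}$.

For each fixed $i$, the vector $\theta^{(i)}$ is independent of $\theta_i$ and has the law of $\theta$. So these two conditions hold together with probability $(1-p_i)\Pr[i\in I_{\mathrm{Oracle}(\theta)}]$. A union bound over $i$ finishes the proof. ∎

Apply the lemma under $\Pr_t$ and divide by the product. Since $1/p_{j,n}\le H_j$ for every $n$,

$$
{\Pr}_t[\mathcal P(t)]\le\sum_{i\in I_{a^*}}\mathbb E_t\left[\mathbf 1[i\in I_{a(t)}]\,\frac{1-p_{i,N_i(t)}}{p_{i,N_i(t)}}\prod_{j\in I_{a^*}\setminus\{i\}}H_j\right].
$$

Here, every factor other than the indicator is fixed under $\Pr_t$. Take expectations and sum over $t$ using (2). By independence and Lemma A.2,

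$$
\sum_{t=1}^T\Pr[\mathcal P(t)]\le k\,\mathbb E\prod_{j\in I_{a^*}}H_j\le kC^k. \tag{4}
$$

#### A.3.2 The Second Term of (3)

The coordinates of $\theta(t)$ are independent under $\Pr_t$, so

$$
\mathbb E_t\bigl[e^{Z(t)/2}\bigr]=\prod_{i=1}^d\mathbb E_t\bigl[e^{(N_i(t)+1)X_i(t)^2/2}\bigr]\le\prod_{i=1}^dG_i .
$$

By independence and Lemma A.2, $\mathbb E[e^{Z(t)/2}]\le C^d$. Markov's inequality now gives

$$
\Pr[\mathcal Q(t)]\le1/T. \tag{5}
$$

#### A.3.3 The Third Term of (3)

This part is deterministic. Put $B=8\kappa^2\log(C^dT)$. Consider a round in which neither event occurs and $\Delta:=\Delta_{a(t)}>0$. Write $I=I_{a(t)}$ and $w_i=N_i(t)+1$.

We have $r(a(t),\theta(t))=V(\theta(t))\le r^*+3\kappa m\epsilon$. So (1) and the choice of $\epsilon$ yield

$$
\Delta\le r(a(t),\ell)-r(a(t),\theta(t))+3\kappa m\epsilon
\le\kappa\sum_{i\in I}X_i(t)+4\kappa m\epsilon
\le\kappa\sum_{i\in I}X_i(t)+\frac\Delta2 .
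$$

By the Cauchy–Schwarz inequality, $\Delta^2\le4\kappa^2Z(t)\sum_{i\in I}1/w_i$. Since $\mathcal Q(t)$ fails,

$$
\Delta\le\sum_{i\in I}\frac B{\Delta w_i}.
$$

Cap each summand at $\Delta$, which keeps the sum at least $\Delta$. Then discard the summands smaller than $\Delta/(2m)$, which leaves at least $\Delta/2$.

Because $\Delta\ge\Delta_i$ for $i\in I$, a remaining summand has $w_i\le2mB/\Delta_i^2$. Its value $\min\{\Delta,B/(\Delta w_i)\}$ is at most $B/(\Delta_iw_i)$, and also at most the geometric mean $\sqrt{B/w_i}$. Thus

$$
\Delta\le2\sum_{i\in I}g_i(w_i),\qquad
g_i(w)=\min\left\{\sqrt{\frac Bw},\ \frac B{\Delta_iw}\right\}\mathbf 1\left[w\le\frac{2mB}{\Delta_i^2}\right],
$$

where $g_i=0$ if $\Delta_i=\infty$. Each $g_i$ is non-increasing, and the two expressions in its minimum cross at $w=B/\Delta_i^2$. By (2), the third term of (3) is at most

$$
2\sum_{i=1}^d\sum_{w\ge1}g_i(w)\le2\sum_{i=1}^d\int_0^\infty g_i(w)\,dw=2B\bigl(2+\log(2m)\bigr)\sum_{i=1}^d\frac1{\Delta_i}. \tag{6}
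$$

#### A.3.4 Sum of All Terms

Substituting (4), (5) and (6) into (3), with $B=8\kappa^2(\log T+d\log C)$, gives

$$
R_T\le\bigl(kC^k+1\bigr)\Delta_{\max}+16\kappa^2\bigl(2+\log(2m)\bigr)\bigl(\log T+d\log C\bigr)\sum_{i=1}^d\frac1{\Delta_i}.
$$

This proves Theorem 3.1. ∎
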